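# Single-rate digital energy shaping of the attitude preserves no mechanical Poisson bracket

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a rigid body driven by one constant body-frame torque per sampling period can be made Hamiltonian in the classical sense, with a closed loop that preserves a Poisson bracket. The answer is negative for all brackets of mechanical type, including those obtained by shaping the kinetic energy and adding gyroscopic terms. For every inertia matrix and sampling period, a $C^1$ controller (static or dynamic) that holds the target at rest, preserves such a bracket and conserves an energy with a nondegenerate minimum there has spurious equilibria arbitrarily close to the target. A static controller that preserves the bracket up to a constant damping factor cannot be exponentially stabilizing. For the physical bracket, all the solutions are determined. In particular, zero is the only smooth static feedback whose closed loop is a symplectic diffeomorphism of the state space.

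## I. Introduction

Energy shaping regulates the attitude of a rigid body by emulating a spring. In continuous time the resulting loop conserves an energy and also preserves a Poisson bracket. The second property distinguishes Hamiltonian dynamics from merely lossless ones. In interconnection and damping assignment passivity-based control (IDA-PBC) [2], [3], the interconnection may be reassigned, and its integrability links the method to controlled Lagrangians [4].

Under sampling, Mattioni, Moreschini, Monaco and Normand-Cyrot [1] assign a discrete-gradient port-Hamiltonian form to the exact sampled model of the attitude dynamics. That form encodes conservation of energy. Its skew-symmetric matrix is required neither to satisfy the Jacobi identity nor to be preserved by the loop. This raises the question of whether any held torque can recover the second property as well.

The closest results concern approximate or intrinsically discrete models. Kotyczka and Thoma [5] assign symplectic dynamics to a second-order model of a sampled, fully actuated mechanical system. Higher orders are reached in [6] with polynomial holds. Discrete controlled Lagrangians are developed in [7], and a port-Hamiltonian form is recovered up to $O(\delta^3)$ in [8]. Among negative results, sampling may destroy feedback linearizability [9]. Also, in the absence of further integrals, a symplectic integrator that conserves the energy reproduces the exact orbits [10]. This last theorem does not forbid symplectic digital feedback, which is plentiful for a rotation about a fixed axis (Section V). To our knowledge, the question has not been studied for the exact sampled attitude dynamics.

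The contribution of this paper is to answer it for mechanical brackets. These are the brackets for which the attitude coordinates commute and the assigned mass matrix is symmetric and positive definite. We show that preserving a bracket imposes three algebraic equations on the value of the torque, regardless of the gains and the memory of the controller. These equations contain the coning term familiar from inertial navigation [11]. Its contribution has nonzero trace, while the Jacobi identity forces the terms that could cancel it to be traceless. The resulting obstruction holds at every sampling period. For the physical bracket we also obtain all the solutions, and the best order to which the bracket can be preserved approximately.

Section II recalls the continuous-time setting and Section III states the problems. The results are proved in Section IV. Section V examines the role of the hold through examples, and Section VI concludes.

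*Notations.* $S(y)z=y\times z$, and $e_1,e_2,e_3$ is the standard basis. $D\Phi$ is the Jacobian of $\Phi$ and $\|\cdot\|$ is the spectral norm. $O_k$ denotes a smooth function whose Taylor expansion at the equilibrium starts at order $k$. Smooth means $C^\infty$, and a function is flat at a point if it vanishes there with all its derivatives. The symbol $\sum_{\rm cyc}$ denotes the sum over the cyclic permutations $(i,j,k)$ of $(1,2,3)$. For symmetric $G\in\mathbb R^{3\times3}$ we use

$$GS(y)+S(y)G=S\big(((\operatorname{tr}G)I-G)y\big).\tag{1}$$

## II. Attitude equations and brackets: the continuous-time case

With the conventions of [1], the state $\zeta=(\varepsilon,\omega)\in\mathcal X=S^3\times\mathbb R^3$ obeys

$$\dot\varepsilon_0=\tfrac12S(\omega)\varepsilon_0+\tfrac12\omega\varepsilon_r,\qquad \dot\varepsilon_r=-\tfrac12\omega^\top\varepsilon_0,\qquad M\dot\omega=S(\omega)M\omega+u,\tag{2}$$

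where $M=M^\top\succ0$. The target $\zeta^\star$ is given by $\varepsilon_0=0$, $\varepsilon_r=1$, $\omega=0$. A *rest state* is a state with $\omega=0$.

In quaternion notation $\dot\varepsilon=\frac12\omega\varepsilon$. We describe tangent vectors by their *body components* $(2\,d\varepsilon\,\varepsilon^{-1},d\omega)\in\mathbb R^6$. Right multiplication of $\varepsilon$ by a unit quaternion preserves both (2) and these components.

**Definition II.1.** A *mechanical bracket* is a smooth Poisson bracket, defined at least near $\zeta^\star$, whose matrix in body components is

$$J(\zeta)=\begin{pmatrix}0&N(\zeta)\\-N(\zeta)&W(\zeta)\end{pmatrix},\qquad N=N^\top\succ0,\quad W=-W^\top.\tag{3}$$

Every Lagrangian $L(\varepsilon,\omega)$ with $\nabla^2_\omega L\succ0$ defines such a bracket, with $N=(\nabla_\omega^2L)^{-1}$. So does every interconnection of mechanical IDA-PBC [3] that satisfies the Jacobi identity, with $N=M^{-1}M_dM^{-1}$ for the assigned inertia $M_d$. The *physical bracket* $J_0$ is the canonical bracket of $T^*S^3\simeq\mathcal X$, for which

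$$N=M^{-1},\qquad W=-M^{-1}S(M\omega)M^{-1}.$$

On $\mathcal X$, the energy assigned in [1] equals $H_d=1-\varepsilon_r+\frac12\omega^\top M\omega$. The torque $u_{\rm es}=-\frac12\varepsilon_0$ turns (2) into the Hamiltonian vector field of $H_d$ for $J_0$. (The gain printed in [1] has an additional factor $M^{-1}$; we use the one that conserves $H_d$.)

Now add the damping $-\kappa M\omega$, with $\kappa\ge0$. It generates a dilation of the momenta, so the closed-loop flow $\psi_t$ satisfies

$$D\psi_t\,J_0\,D\psi_t^\top=e^{-\kappa t}\,J_0\circ\psi_t.\tag{4}$$

The linearization at the target is $M\ddot x+\kappa M\dot x+x/4=0$. Hence the equilibrium is isolated, and it is exponentially stable when $\kappa>0$.

## III. Sampled-data model and problem statement

Fix $\delta>0$, and let $F(\zeta,u)$ be the state of (2) after a time $\delta$ under the constant torque $u$. Since $|M\omega|$ grows at most linearly in time, $F$ is defined everywhere and is real analytic. A *digital loop* is a map

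$$\Phi:\quad\zeta^+=F(\zeta,\gamma(\zeta,\xi)),\qquad \xi^+=h(\zeta,\xi),\tag{5}$$

with $\gamma$ and $h$ of class $C^1$ on an open set $U\subset\mathcal X\times\mathbb R^m$. It is *static* if $m=0$. Except in Corollary IV.1 and Proposition IV.3, we assume that $\Phi$ has a fixed point $z^\star=(\zeta^\star,\xi^\star)$ with $\gamma(z^\star)=0$.

**Definition III.1.** The loop *preserves $J$ with factor* $c\in\,]0,1]$ if

$$D\Phi\,\mathcal J\,D\Phi^\top=c\,\mathcal J\circ\Phi\quad\text{on }U\tag{6}$$

for some field of skew-symmetric matrices $\mathcal J(\zeta,\xi)$ whose upper left block is $J(\zeta)$.

For a static loop, (6) says that $\Phi$ is symplectic ($c=1$) or conformally symplectic ($c<1$), as in (4). For a dynamic loop, the other blocks of $\mathcal J$ are unrestricted, so couplings between plant and controller are allowed.

**Problem III.1 (Hamiltonian energy shaping).** Find a digital loop that preserves a mechanical bracket with factor $1$, conserves a smooth function with a nondegenerate minimum at $z^\star$, and has $z^\star$ as an isolated fixed point.

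**Problem III.2 (uniform damping).** Find a static loop that preserves a mechanical bracket with a factor $c<1$ and makes $\zeta^\star$ exponentially stable.

Both problems are local. The bracket, the energy and the controller may all depend on $\delta$.

## IV. The obstruction to digital bracket assignment

The substitution $(t,\omega,u)\mapsto(t/\delta,\delta\omega,\delta^2u)$ leaves (2) unchanged. It maps mechanical brackets to mechanical brackets, and $J_0$ to $\delta J_0$. We therefore take $\delta=1$ in Proposition IV.2 and in the proofs of Section IV-A.

### A. Main result

We first eliminate the derivatives of the controller from (6). This is the annihilator argument of IDA-PBC [2], applied to the bracket instead of the vector field. For $m=0$ and $c=1$, it reflects the fact that graphs of Poisson maps are coisotropic [12]. Put $A=\partial_\zeta F$ and $B=\partial_uF$.

**Proposition IV.1.** *Suppose that (6) holds. At every point of $U$, with $u=\gamma(\zeta,\xi)$, every matrix $B^\perp$ such that $B^\perp B=0$ satisfies*

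$$\mathcal C(\zeta,u):=B^\perp\big(cJ(\zeta^+)-AJ(\zeta)A^\top\big)(B^\perp)^\top=0.\tag{7}$$

*Proof.* The first block row of $D\Phi$ is $(A+B\partial_\zeta\gamma,\ B\partial_\xi\gamma)$, so $(B^\perp,0)D\Phi=(B^\perp A,0)$. Multiply (6) by $(B^\perp,0)$ on the left and by its transpose on the right. ∎

We call (7) the *bracket matching equation*. At a rest state with $u=0$ one has $\zeta^+=\zeta$ and

$$A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad B=\begin{pmatrix}\frac12M^{-1}\\M^{-1}\end{pmatrix}.$$

Taking $B^\perp=(I,-\frac12I)$ and using the symmetry of $N$, one finds at such a point

$$\mathcal C=\tfrac14(c-1)W.\tag{8}$$

Let $N_\star,W_\star$ be the values of $N,W$ at $\zeta^\star$, and let $G=N_\star^{-1}$. By (8), condition (6) requires $(1-c)W_\star=0$.

To expand (7), we use the coordinates $x=2\varepsilon_0$ and $v=\dot x=\varepsilon_r\omega+\frac12\omega\times x$. The change from body components to $(dx,dv)$ is block lower triangular with equal diagonal blocks, and is the identity at $\zeta^\star$. Hence the bracket retains the form (3), with the same $N_\star$ and $W_\star$.

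**Proposition IV.2.** *Let $J$ be a mechanical bracket with $(1-c)W_\star=0$. Near $(\zeta^\star,0)$ there is a smooth annihilator $B^\perp$ of rank three, equal to $(I,-\frac12I)$ at that point, for which $\mathcal C=-\frac1{24}N_\star S(\mathcal Q)N_\star$ with*

$$\mathcal Q=Y(v^+-cv)+X(cv^+-v)+Z(cx^+-x)+O_2.\tag{9}$$

*The constant matrices $X,Y,Z$ satisfy:*

1. *$Y=(\operatorname{tr}G)I-G$;*
2. *$\operatorname{tr}X=0$;*
3. *$\operatorname{tr}Z=0$ if $W_\star=0$;*
4. *$X=3M-(\operatorname{tr}M)I$ and $Z=0$ if $J=J_0$.*

*Proof.* **The constraint imposed by the hold.** Put $b=M^{-1}u$ and $\Gamma(v)=M^{-1}(v\times Mv)$. The Jacobian $\Gamma'(y)$ is linear in $y$, and $\Gamma'(y)z=\Gamma'(z)y$. From (2),

$$\dot v=b+\Gamma(v)+\tfrac12b\times x+O_3,\qquad \ddot v=\Gamma'(v)b+\tfrac12b\times v+O_3.$$

The error formula of the trapezoidal rule reads

$$x^+-x-\tfrac12(v+v^+)=-\tfrac12\int_0^1t(1-t)\,\ddot v(t)\,dt.$$

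We have $v(t)=v+tb+O_2$, so $(x,v,v^+)$ are local coordinates for $(\zeta,u)$, and $b=v^+-v+O_2$. The quadratic part of $\ddot v(t)$ is affine in $t$, so the right-hand side is $-\frac1{12}\ddot v(\frac12)+O_3$. Consequently $\phi(\zeta,F(\zeta,u))=0$ identically, where

$$\phi=x^+-x-\tfrac12(v+v^+)-\tfrac1{24}\,v\times v^++\tfrac1{12}\big(\Gamma(v^+)-\Gamma(v)\big)+O_3\tag{10}$$

and the remainder depends on $(x,v,v^+)$. The term $v\times v^+$ is the coning term.

Differentiating this identity shows that $B^\perp=\partial_{\zeta^+}\phi$ annihilates $B$, and that $B^\perp A=-\partial_\zeta\phi$. Up to $O_2$,

$$\partial_{\zeta^+}\phi=(I,\,-\tfrac12I+E_+),\qquad\partial_\zeta\phi=(-I,\,-\tfrac12I+E_-),$$

where

$$E_+=-\tfrac1{24}S(v)+\tfrac1{12}\Gamma'(v^+),\qquad E_-=\tfrac1{24}S(v^+)-\tfrac1{12}\Gamma'(v).$$

**Expansion of (7).** Substituting these expressions and using $N=N^\top$ at both endpoints gives

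$$\mathcal C=N_\star E^\top-EN_\star+\tfrac14\big(cW(\zeta^+)-W(\zeta)\big)-\tfrac12\big(\tilde EW_\star+W_\star\tilde E^\top\big)+O_2,\tag{11}$$

with $\tilde E=cE_+-E_-$ and

$$E=cE_++E_-=\tfrac1{24}S(v^+-cv)+\tfrac1{12}\Gamma'(cv^+-v).$$

By (1), the first term of $E$ produces $Y(v^+-cv)$, with $Y$ as in item 1. Define $X$ by

$$-\tfrac1{24}N_\star S(Xy)N_\star=\tfrac1{12}\big(N_\star\Gamma'(y)^\top-\Gamma'(y)N_\star\big)+\tfrac14\partial_vW[y],\tag{12}$$

where $\partial_vW[y]$ is the directional derivative at $\zeta^\star$. If $W_\star=0$, define $Z$ by

$$-\tfrac1{24}N_\star S(Zy)N_\star=\tfrac14\partial_xW[y].\tag{13}$$

If $W_\star\ne0$, then $c=1$ and $\tilde E$ is linear in $v+v^+=2(x^+-x)+O_2$. In that case we include the term of (11) containing $\tilde E$ in the definition of $Z$. This proves (9).

**The traces.** If $\mathcal L(y)=N_\star S(Ty)N_\star$, then

$$\sum_{\rm cyc}\mathcal L(N_\star e_i)_{jk}=-\sum_{\rm cyc}\det(TN_\star e_i,N_\star e_j,N_\star e_k)=-\det N_\star\,\operatorname{tr}T.\tag{14}$$

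Apply this cyclic sum to (12). The terms containing $\Gamma'$ cancel, because $\Gamma'(y)z$ is symmetric in $y$ and $z$. For the last term, the Jacobi identity for $(x_i,v_j,v_k)$ gives

$$\sum_lN_{il}\,\partial_{v_l}W_{jk}=\{v_j,N_{ik}\}-\{v_k,N_{ij}\}.$$

The cyclic sum of the right-hand side vanishes because $N$ is symmetric. Hence $\operatorname{tr}X=0$.

If $W_\star=0$, the Jacobi identity for $(v_1,v_2,v_3)$ at $\zeta^\star$ reads $\sum_{\rm cyc}\sum_lN_{il}\partial_{x_l}W_{jk}=0$. By (13) and (14), $\operatorname{tr}Z=0$.

**The physical bracket.** Put $\tau=\operatorname{tr}M$. In the coordinates $(x,v)$, the lower right block of $J_0$ is

$$\begin{aligned}W&=-M^{-1}S(Mv)M^{-1}+\tfrac12\big(S(v)M^{-1}+M^{-1}S(v)\big)+O_2\\&=\tfrac12M^{-1}S\big((\tau I-3M)v\big)M^{-1}+O_2.\end{aligned}$$

Moreover $M\Gamma'(y)=S(y)M-S(My)$, so (1) gives $M\Gamma'(y)-\Gamma'(y)^\top M=S((\tau I-3M)y)$. Item 4 now follows from (12) and (13). ∎

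**Theorem IV.1.** *Let $M\succ0$ and $\delta>0$ be arbitrary. Suppose that the loop (5) preserves a mechanical bracket with factor $c$ near $z^\star$.*

*(i) If $c=1$, then $1$ is an eigenvalue of $D\Phi(z^\star)$.*

*(ii) Let $c=1$, and let $H\circ\Phi\le H$ near $z^\star$ for a smooth $H$ with a nondegenerate minimum at $z^\star$. Then every sufficiently small level sphere of $H$ around $z^\star$ contains a fixed point of $\Phi$, at which $\omega=0$ and $u=0$.*

*(iii) If $c<1$ and the loop is static, then $D\Phi(\zeta^\star)$ has a real eigenvalue $\lambda\ge1$.*

*Consequently, Problems III.1 and III.2 have no solution.*

*Proof.* (i) Let $c=1$, $\Delta=(x^+-x,\,v^+-v)$ and $P=(Z,\ X+Y)$. Then $P\neq0$, because

$$\operatorname{tr}(X+Y)=2\operatorname{tr}G>0.\tag{15}$$

By (10), $(x,\Delta)$ are local coordinates for $(\zeta,u)$. The set $\{\Delta=0\}$ therefore consists exactly of the rest states with zero torque, and $\mathcal Q$ vanishes on it by (8). So (9) improves to

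$$\mathcal Q=P\Delta+O\big((|x|+|\Delta|)\,|\Delta|\big).$$

Along the closed loop $\mathcal Q=0$, by Proposition IV.1. Thus

$$|P\Delta|\le o(1)\,|\Delta|\qquad\text{as }(\zeta,\xi)\to z^\star.\tag{16}$$

In particular $(P,0)(D\Phi(z^\star)-I)=0$, which proves (i).

(ii) We use a degree argument of the kind behind the necessary conditions for stabilization in [13], [14]. Choose Morse coordinates $z$, so that $H=H(z^\star)+|z|^2$. Displacements in the two coordinate systems are related by a matrix that tends to an invertible one as $z\to0$. A nonzero row of $P$ and (16) then give a unit vector $\ell$ such that

$$|\ell^\top(z-\Phi(z))|\le\tfrac12|z-\Phi(z)|\tag{17}$$

for all small $z$. Suppose that a small sphere $|z|=r$ contains no fixed point. On that sphere,

$$2z^\top(z-\Phi(z))=|z|^2-|\Phi(z)|^2+|z-\Phi(z)|^2>0.$$

Hence $(z-\Phi(z))/|z-\Phi(z)|$ is homotopic to $z/r$, and so it is onto the unit sphere. It takes the value $\ell$, contradicting (17). Finally, a fixed point has $\Delta=0$, so $\omega=0$ and $u=0$ there.

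(iii) Here $W_\star=0$. We work with the linearized loop, for which

$$s:=x+\tfrac12v=x^+-\tfrac12v^+.$$

Write $v^+=\Lambda v-Ks$. At the target the bracket matrices are $\{s,s\}=\{v,v\}=0$ and $\{s,v\}=N_\star$. Condition (6) requires $\{s,v^+\}=cN_\star$ and $\{v^+,v^+\}=0$. These equalities give

$$\Lambda=cI,\qquad GK=(GK)^\top.\tag{18}$$

Thus $K$ is self-adjoint for the inner product defined by $G$. Each eigenvalue $k$ of $K$ contributes the factor $\lambda^2-(1+c-k)\lambda+c$ to the characteristic polynomial of the loop. This factor equals $k$ at $\lambda=1$, so it has a root $\lambda\ge1$ whenever $k\le0$.

Suppose that all the eigenvalues of $K$ are positive. The linear part of (9) vanishes along the loop, where

$$\begin{aligned}v^+-cv&=-Ks,\\ cv^+-v&=(c^2-1)v-cKs,\\ cx^+-x&=\tfrac12(1+c^2)v-(1-c)s-\tfrac c2Ks.\end{aligned}$$

The coefficient of $v$ gives $2(1-c^2)X=(1+c^2)Z$. The coefficient of $s$ then gives

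$$Z=-YK',\qquad K'=K\Big((1-c)I+\frac{c}{1-c^2}K\Big)^{-1}.$$

Both $YG^{-1}$ and $GK'$ are symmetric and positive definite. Hence $\operatorname{tr}Z=-\operatorname{tr}(YG^{-1}\,GK')<0$, which contradicts Proposition IV.2. ∎

**Remark IV.1.** A solution of the discrete matching equation of [1] conserves $H_d$. By (ii), if it is $C^1$ and makes the target an isolated equilibrium, its loop preserves no mechanical bracket with factor $1$. This is consistent with [1], where (6) is not required.

**Remark IV.2.** The Jacobi identity was used only at $\zeta^\star$, where it is often automatic. Let a static $C^2$ loop satisfy (6) for any smooth matrix of the form (3), and let $\Omega$ be the two-form inverse to $J$. Then $\Phi^*d\Omega=c\,d\Omega$. So $d\Omega$ vanishes at $\zeta^\star$ unless the product of three of the six eigenvalues of $D\Phi(\zeta^\star)$ equals $c$. Away from this resonance, Theorem IV.1 also covers the interconnections (3) that are not Poisson.

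For the physical bracket, equation (7) determines the torque.

**Theorem IV.2.** *Let $M\succ0$, $\delta>0$ and $c\in\,]0,1]$. A loop (5), static or dynamic, that preserves $J_0$ with factor $c$ exists if and only if $c=1$ or $M$ is a multiple of $I$. Every such loop satisfies*

$$\gamma(\zeta,\xi)=-\frac{1-c}{\delta}M\omega\tag{19}$$

*near $z^\star$. If $\gamma$ is smooth and $U$ is connected, then (19) holds on all of $U$.*

*Proof.* **Existence.** For $c=1$, (19) gives the free motion, which preserves $J_0$. If $M$ is a multiple of $I$, (19) gives the free flow over the time $(1+c)/2$, followed by the dilation $\omega\mapsto c\omega$. This map satisfies (6) on all of $\mathcal X$.

**Local necessity.** In body components, $A$, $B=\operatorname{col}\{B_1,B_2\}$, $J_0(\zeta)$ and $J_0(\zeta^+)$ are analytic functions of $(\omega,u)\in\mathbb R^6$ alone. The same is true of the annihilator

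$$B^\perp=\det M\,\big((\det B_2)I,\ -B_1\operatorname{adj}B_2\big).\tag{20}$$

With this choice, write $\mathcal C=-\frac1{24}M^{-1}S(\mathcal Q_0)M^{-1}$. Then $\mathcal Q_0(\omega,u)$ is analytic on $\mathbb R^6$.

Near the origin, (20) differs from the annihilator of Proposition IV.2 by a left factor equal to $I$ at the origin. Since $\mathcal C$ vanishes there, $\mathcal Q_0$ and $\mathcal Q$ have the same linear part:

$$\mathcal Q_0=(Y+cX)\big(M^{-1}u+(1-c)\omega\big)-(1-c^2)X\omega+O_2.\tag{21}$$

Here $Y+cX=(1-c)(\tau I-M)+2cM\succ0$. By the implicit function theorem, the equation $\mathcal Q_0=0$ has a unique local solution $u=u_c(\omega)$. Proposition IV.1 gives $\gamma=u_c(\omega)$ near $z^\star$.

The upper left block of (6) is therefore the condition for a static loop. Since $W_\star=0$, the computation leading to (18) applies, with $K=0$. It gives $\omega^+=c\omega+O_2$, that is, $M^{-1}u_c(\omega)+(1-c)\omega=O_2$. By (21),

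$$(1-c^2)(3M-\tau I)=0.$$

So $c=1$ or $M$ is a multiple of $I$. In both cases $\bar u(\omega)=-(1-c)M\omega$ solves $\mathcal Q_0=0$ for all $\omega$, by the existence part. Local uniqueness gives $u_c=\bar u$.

**Continuation.** Since $\mathcal Q_0(\omega,\bar u(\omega))\equiv0$, we can write

$$\mathcal Q_0(\omega,u)=\mathcal N(\omega,u)\,(u-\bar u(\omega))$$

with an analytic matrix $\mathcal N$ on $\mathbb R^6$. Its determinant $d$ satisfies $d(0,0)\ne0$. Put $\beta=\gamma-\bar u(\omega)$. By Proposition IV.1, $d(\omega,\gamma)=0$ on the open set $\{\beta\ne0\}$.

Let $U_0$ be the interior of $\{\beta=0\}$, which contains $z^\star$. Suppose that $U_0$ has a boundary point $p\in U$. Then $\beta$ is flat at $p$. Since $p$ also lies in the closure of $\{\beta\neq0\}$, the function $d(\omega,\gamma)$ is flat at $p$. Therefore $d(\omega,\bar u(\omega))$ is flat there as well.

This last function is analytic on $\mathbb R^3$, so it vanishes identically, contradicting $d(0,0)\neq0$. Hence $U_0=U$. ∎

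For global loops, the assumption of an equilibrium can be dropped. We use Gromov's theorem [15, §2.3.B]: *a closed, embedded, exact Lagrangian submanifold of the cotangent bundle of a closed manifold meets the zero section.*

**Corollary IV.1.** *Let $M\succ0$ and $\delta>0$, and let $\gamma:\mathcal X\to\mathbb R^3$ be smooth. If $\Phi(\zeta)=F(\zeta,\gamma(\zeta))$ is a symplectic diffeomorphism for the physical bracket, then $\gamma\equiv0$.*

*Proof.* The rest states form the zero section of $T^*S^3$. Their image under $\Phi$ is an embedded Lagrangian sphere, which is exact because $H^1(S^3;\mathbb R)=0$. By Gromov's theorem, some rest state is mapped to a rest state.

Let $u$ and $\omega(t)$ be the torque and the angular velocity of this motion. The function $-\omega(\delta-t)$ solves the last equation of (2) with the same torque and the same initial value. It therefore equals $\omega(t)$, and so $\omega(\delta/2)=0$. Repeating the argument gives $\omega(\delta/2^k)=0$ for all $k$, whence $u=M\dot\omega(0)=0$.

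Thus $\gamma$ vanishes at a rest state, which we may take to be $\zeta^\star$ by symmetry. Theorem IV.2 applies with $c=1$ and $U=\mathcal X$. ∎

### B. Approximate solutions

Sampled-data controllers are commonly implemented as truncated series in $\delta$. The next result bounds what any number of correcting terms can achieve. Norms are taken in body components.

**Proposition IV.3.** *For every $\rho>0$ there are $C,T^\star>0$, depending only on $M$ and $\rho$, with the following property. Let $0<\delta<T^\star$, and let a static feedback be differentiable at $\zeta$, with $|\omega|\le\rho$ and $|\gamma(\zeta)|\le\rho$. Then, at $\zeta$,*

$$\big\|J_0\circ\Phi-D\Phi\,J_0\,D\Phi^\top\big\|\ \ge\ (1-C\delta)\,\frac{\delta^3}{12}\,\frac{|M\gamma(\zeta)|}{\det M}.\tag{22}$$

*The exponent $3$ is optimal for feedbacks that tend to $u_{\rm es}$ as $\delta\to0$.*

*Proof.* For $c=1$, (21) and $\mathcal Q_0(\omega,0)\equiv0$ give

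$$\mathcal Q_0(\omega,u)=2u+O\big(|u|(|\omega|+|u|)\big).$$

Let $u=\gamma(\zeta)$, and let $\mathcal E$ be the matrix inside the norm in (22). Let $\Pi$ be the unit-period annihilator (20) at $(\delta\omega,\delta^2u)$, multiplied on the right by $\sigma=\operatorname{diag}(I,\delta I)$. Then $\Pi=(I,0)+O(\delta)$.

Since $\sigma J_0(\omega)\sigma=\delta J_0(\delta\omega)$, eliminating $D\gamma$ as in Proposition IV.1 yields

$$\Pi\,\mathcal E\,\Pi^\top=-\frac{\delta}{24}M^{-1}S\big(\mathcal Q_0(\delta\omega,\delta^2u)\big)M^{-1}=-\frac{\delta^3}{12}\frac{S(Mu)}{\det M}+O(\delta^4|u|).$$

This proves (22). For optimality, take

$$\gamma=u_{\rm es}+\tfrac\delta2\dot u_{\rm es}=-\tfrac12\varepsilon_0-\tfrac\delta8\big(S(\omega)\varepsilon_0+\varepsilon_r\omega\big).$$

The Taylor expansions in $\delta$ of $\Phi$ and of the undamped flow $\psi_\delta$ agree through order two. So the two maps differ by $O(\delta^3)$ in the $C^1$ norm on compact sets, and (4) gives $\mathcal E=O(\delta^3)$. ∎

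The second-order accuracy of the symplectic design in [5] thus cannot be improved for a torque held in the body frame, even if one only asks to preserve $J_0$.

## V. Examples

*Rotation about a fixed axis.* Consider the double integrator $M\ddot x=u$, which also describes the linearized attitude dynamics. For any smooth potential $V$, hold

$$u=-\nabla V\big(x+\tfrac\delta2v\big)-\tfrac{1-c}{\delta}Mv.$$

The loop consists of a free half step, the map $v\mapsto cv-\delta M^{-1}\nabla V(x)$, and another free half step. It preserves the physical bracket with factor $c$. For $c=1$ it is the Störmer–Verlet map (compare [5]).

For $c<1$, the characteristic polynomial in the proof of Theorem IV.1 shows that a minimum of $V$ is exponentially stable when the eigenvalues of $\delta^2M^{-1}\nabla^2V$ lie in $]0,2(1+c)[$. The obstruction therefore cannot be detected on the linearized plant.

*Two torques per period.* Hold $u_1$ and $u_2$ over the two halves of the period, in the spirit of multi-rate control [16]. At the target, the derivative of $(u_1,u_2)\mapsto\zeta^+$ is

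$$\begin{pmatrix}3\delta^2/8&\delta^2/8\\ \delta/2&\delta/2\end{pmatrix}\otimes M^{-1},$$

which is invertible. By the implicit function theorem, one can impose $\Phi=\psi_\delta$ near the target. In view of (4), the double-rate versions of both problems are solvable for small $\delta$.

*Torque held in the inertial frame.* The body components of the torque now obey $\dot u=\omega\times u$ between samples. This adds $M^{-1}(v\times Mb)$ to the quadratic part of $\ddot v$. In (10), $\Gamma$ becomes $\frac32\Gamma$, and $v\times v^+$ becomes $\Theta(v\times v^+)$ with

$$\Theta=2I-(\operatorname{tr}M)M^{-1}.$$

Equation (8) is unchanged. The cyclic sum (14) now replaces (15) by $\operatorname{tr}(X+Y)=2\operatorname{tr}(G\Theta)$.

The principal moments of a physical body satisfy the triangle inequalities, so $\Theta\preceq0$ and $\Theta\ne0$. The trace is again nonzero. For such a body, parts (i) and (ii) of Theorem IV.1 therefore hold for this hold as well.

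## VI. Conclusions and perspectives

With one held torque per period, $C^1$ attitude energy shaping with a nondegenerate minimum and an isolated equilibrium is incompatible with the preservation of a mechanical bracket. Kinetic shaping, gyroscopic terms, controller memory and faster sampling do not remove the obstruction, whereas a second torque per period does. Stabilization itself is not ruled out, and no claim is made about brackets outside the class (3).

Two questions are left open. One is whether part (iii) of Theorem IV.1 extends to dynamic controllers for every mechanical bracket, as it does for $J_0$ by Theorem IV.2. The other is whether the continuation in Theorem IV.2 holds for feedbacks that are only $C^1$.
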